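# Optimal Stability for Sparse Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Kernel Learning (MKL) with a simplex constraint selects few kernels but is unstable, while entropy smoothing stabilizes it by keeping every kernel. We determine how much of this conflict is unavoidable. Consider the hinge loss, $m$ bounded kernels and $n$ examples, with the norm bound and the target excess risk fixed. We prove that the best worst-case uniform stability of a deterministic learner that keeps at most $k$ kernels is of order
$$\sqrt{\frac{\ln(m/k)}{kn}}+\frac{\ln m}{n},$$
provided that $k\le m/4$ and that $k$ and $n/\ln m$ exceed a constant. The law holds for the predictions and for the kernel weights. Entropy-smoothed MKL attains the second term, and the first term is the price of sparsity. If the learner may use $b$ random bits and $2^bk\le m/4$, then $\ln(m/k)$ is replaced by $\ln(m/(2^bk))$. The lower bound already holds for sparse linear prediction.

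## Introduction

Multiple kernel learning chooses a convex combination of base kernels together with a classifier (Lanckriet et al. 2004). The weights are often read as a statement about which sources of information matter. One would therefore like them to be sparse, and also to change little when a single training example is replaced.

These two wishes have led to two lines of work. The first constrains the weights to the simplex, which acts as an $L_1$ penalty and discards most kernels (Bach, Lanckriet, and Jordan 2004). The second gives up sparsity (Kloft et al. 2009; Cortes, Mohri, and Rostamizadeh 2009). In particular, Xu et al. (2010) argue that the simplex formulation yields unstable solutions, and they smooth it with the entropy of the weights. They analyze the resulting optimization problem, but not the stability of its solution.

Their proposal leaves a basic question open. Is it necessary to keep all the kernels, or could a better algorithm be both sparse and equally stable?

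We answer this question for all learners at once. Fix the norm bound and the target accuracy, and let $\beta$ be the largest effect of replacing one example. In the worst case over bounded kernels, we prove the following.

- Entropy-smoothed MKL has $\beta=O(\ln m/n)$, and no accurate learner does better.
- A deterministic accurate learner that keeps at most $k\le m/4$ kernels has $\beta=\Omega\big(\sqrt{\ln(m/k)/(kn)}\big)$. For fixed $m$, always discarding even one kernel rules out $\beta=o(n^{-1/2})$.
- The sum of these two bounds is attained once $k$ and $n/\ln m$ exceed a constant. Thus a deterministic learner with a constant number of kernels can be uniformly stable, and its optimal rate is $\sqrt{\ln m/n}$.
- In the same range, when $n\gg k\ln^2m$, the number of random bits needed to recover the rate $\ln m/n$ is $\log_2(m/k)\pm O(1)$.

The lower bound has a simple cause. By a fixed point argument, there is a distribution on which the learner uses all $m$ kernels on average. It uses only $k$ of them at a time, so its choice must be driven by sampling noise. A new inequality for product spaces converts this dependence into instability. For the upper bound, we round entropy-smoothed weights using randomness that is extracted from the sample in a stable way.

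## Related Work

Let $K_1,\dots,K_m$, $m\ge2$, be measurable kernels on a subset of $\mathbb R^d$ with $K_i(x,x)\le1$, and let $\mathcal H_i$ be their reproducing kernel Hilbert spaces. A predictor is a tuple $h=(h_i)$ with $h_i\in\mathcal H_i$, evaluated as $h(x)=\sum_ih_i(x)$. Its loss on an example $z=(x,y)$, $y=\pm1$, is $(1-yh(x))_+$. We write $L(h)$ for its risk and $L_S(h)$ for its mean loss on a sample $S=(z_1,\dots,z_n)$.

Fix $R\ge1$ and $0<\varepsilon\le1/2$. Let $L^*$ be the infimum of $L$ over the MKL ball $\sum_i\|h_i\|\le R$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $R$.

A *learner* receives $S$ and a seed $\omega$ that is uniform on $\{1,\dots,N\}$. It is deterministic if $N=1$. It returns weights $\mathbf p$ in the simplex $\mathcal P$ and a predictor with $h_i=0$ whenever $p_i=0$. We call it

- *$\varepsilon$-accurate* if $\mathbb EL(h)\le L^*+\varepsilon$ for i.i.d. samples from every distribution;
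- *$k$-sparse* if $\mathbf p$ always has at most $k$ nonzero entries;
- *proper* if always $\sum_i\|h_i\|^2/p_i\le R^2$, so that $h$ has norm at most $R$ for the kernel $\sum_ip_iK_i$.

Two samples are *neighbors* if they differ in one example. Let $(\mathbf p,h)$ and $(\mathbf p',h')$ be the outputs on any two neighbors with any common seed. The learner is *$\beta$-stable in prediction* if always $\sup_x|h(x)-h'(x)|\le\beta$, and *$\beta$-stable in weights* if always $\|\mathbf p-\mathbf p'\|_1\le\beta$.

For the hinge loss, stability in prediction agrees within a factor of two with the replace-one form of uniform stability (Bousquet and Elisseeff 2002). It implies
$$\mathbb E[L(h)-L_S(h)]\le\beta. \tag{1}$$

In primal form, the smooth MKL problem of Xu et al. (2010) is
$$\min_{\mathbf p\in\mathcal P,\ h}\ \ \frac12\sum_i\frac{\|h_i\|^2}{p_i}+\frac\lambda2\sum_ip_i\ln(mp_i)+Cn\,L_S(h). \tag{2}$$
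The stability of such dense methods rests on strong convexity. Cortes, Mohri, and Rostamizadeh (2009) treat $L_2$-regularized kernel learning, and Kakade, Shalev-Shwartz, and Tewari (2012) give strongly convex group regularizers with logarithmic dependence on $m$. Our Theorem 1 is an argument of this kind.

The closest result on sparse methods is the no-free-lunch theorem of Xu, Caramanis, and Mannor (2012). They show that a class of rules which eliminate duplicated features, including the Lasso, cannot be uniformly stable. Their argument compares different solutions on a sample with duplicated features. It does not cover every sparse learner, and our upper bound shows that its conclusion fails for some. On the positive side, the Lasso is stable under conditions on the data (Thakurta and Smith 2013), and bagging stabilizes any method at the cost of sparsity (Soloff, Barber, and Willett 2024).

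Fixed point arguments that force a learner to spread its output are used in the study of replicability (Chase, Moran, and Yehudayoff 2023; Dixon et al. 2023). Related arguments bound the randomness needed for privacy and replicability (Canonne, Su, and Vadhan 2025; Hopkins and Moran 2025). Lemma 1 adapts this idea. The quantitative law relating $k$, $n$ and $\beta$ is, to our knowledge, new.

We use two standard inequalities (Boucheron, Lugosi, and Massart 2013). Let $S$ have $n$ independent coordinates, let $S^j$ be $S$ with coordinate $j$ resampled, and put
$$\mathcal E(g)=\sum_{j=1}^n\mathbb E\big(g(S)-g(S^j)\big)^2 .$$
The Efron–Stein inequality is $\operatorname{Var}g\le\mathcal E(g)/2$. If one coordinate changes $g$ by at most $\beta$, McDiarmid's inequality bounds each of $\Pr(g-\mathbb Eg\ge t)$ and $\Pr(g-\mathbb Eg\le-t)$ by $\exp(-2t^2/(n\beta^2))$.

## Stability and Sparsity in Multiple Kernel Learning

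We first analyze smooth MKL, then prove the lower bound, and finally construct a sparse learner that matches it. We write $[t]_0^1=\min\{1,\max\{0,t\}\}$.

### Stability of Smooth MKL

**Theorem 1.** *Solve (2) with $\lambda>0$, either with or without the constraint of being proper. Let $B=R^2$ in the first case and $B=2Cn$ in the second. On neighboring samples,*
$$\sum_i\|h_i-h_i'\|\le2C\Big(1+\frac{4B}\lambda\Big),\qquad \|\mathbf p-\mathbf p'\|_1\le4C\sqrt{\frac{1+4B/\lambda}{\lambda}}.$$
*Take $C=2R^2/(\varepsilon n)$ and $\lambda=R^2/\ln m$. The proper version is then $O(\ln m/(\varepsilon n))$-stable in both senses, and it is $\varepsilon$-accurate if $n\ge c(R)\,\varepsilon^{-2}\ln m$. For the unconstrained version the same holds with one more factor $1/\varepsilon$ in both expressions.*

*Proof.* The entropy has infinite slope at zero, so all weights are positive. Put $u_i=h_i/p_i$ and $\Delta=\sum_i\|h_i-h_i'\|$. Add the first-order optimality inequalities of the two problems, each tested at the solution of the other. The common losses cancel, and we obtain
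$$\frac12\sum_i(p_i+p_i')\|u_i-u_i'\|^2+\frac\lambda2\sum_i(p_i-p_i')\ln\frac{p_i}{p_i'}\le2C\Delta .$$
Define
$$U^2=\sum_i\min(p_i,p_i')\|u_i-u_i'\|^2,\qquad \chi^2=\sum_i\frac{(p_i-p_i')^2}{\max(p_i,p_i')}.$$
Then $U^2+\lambda\chi^2/2\le2C\Delta$.

Both solutions satisfy $\sum_ip_i\|u_i\|^2\le B$. Without the constraint, this follows by comparison with $h=0$ and uniform weights. Since
$$h_i-h_i'=\min(p_i,p_i')(u_i-u_i')+(p_i-p_i')_+u_i-(p_i'-p_i)_+u_i',$$
the Cauchy–Schwarz inequality gives
$$\Delta\le U+\chi\sqrt{2B}\le\sqrt{(1+4B/\lambda)\,2C\Delta}.$$
This proves the first bound. The second follows from $\|\mathbf p-\mathbf p'\|_1^2\le2\chi^2\le8C\Delta/\lambda$.

For accuracy, compare with any $h^*$ in the MKL ball and weights proportional to $\|h_i^*\|$. This gives $L_S(h)\le L_S(h^*)+R^2/(Cn)=L_S(h^*)+\varepsilon/2$. Now apply (1). ∎

### A Lower Bound for Sparse MKL

In this subsection we use the *coordinate kernels* $K_i(x,x')=x_ix_i'$ on $[-1,1]^m$, one linear kernel per feature, as in the toy experiment of Xu et al. (2010). Here $h(x)=\mathbf w^\top x$, $\|h_i\|=|w_i|$, and $\sup_x|h(x)-h'(x)|=\|\mathbf w-\mathbf w'\|_1$.

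We call a learner *$\beta$-stable* if it is $\beta$-stable in prediction, or if it is proper and $\beta$-stable in weights. Let $\gamma=1/(4R^2)$.

**Theorem 2.** *Let $m\ge2^{8R^2+1}$. Every $\varepsilon$-accurate, $\beta$-stable learner for the coordinate kernels satisfies*
$$\beta\gtrsim\frac{\ln m}{\varepsilon n}. \tag{3}$$
*If it is also $k$-sparse and has $N$ seeds, with $kN\le m/4$, then*
$$\beta\gtrsim\sqrt{\frac{\ln(m/(kN))}{\varepsilon kn}}. \tag{4}$$

The proof needs two lemmas. The first finds a distribution on which every kernel is used.

**Lemma 1.** *Let $\bar g:[0,1]^m\to[0,\infty)^m$ be continuous. Suppose that $\sum_{i:\xi_i>0}\bar g_i(\xi)\ge\gamma$ whenever $\max_i\xi_i=1$. Then some $\xi$ has $\bar g_i(\xi)\ge\gamma/(4m)$ for all $i$.*

*Proof.* By Brouwer's theorem, there is a $\xi$ with $\xi_i=[2-4m\bar g_i(\xi)/\gamma]_0^1$ for all $i$. If $\xi_i>0$, then $\bar g_i(\xi)<\gamma/(2m)$. The sum in the hypothesis is therefore at most $\gamma/2$, so no $\xi_i$ equals $1$. This is the claim. ∎

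The second lemma says that a function with a rare support must fluctuate. On the uniform Boolean cube, such Faber–Krahn inequalities follow from the logarithmic Sobolev inequality (see Samorodnitsky 2008). On general product spaces they fail, as the indicator of a rare value of one coordinate shows. We prove that small increments restore them.

**Lemma 2.** *Let $g\ge0$ be a function on a finite product probability space, with $\pi=\Pr(g>0)\in(0,1/2]$. Suppose that one coordinate changes $g$ by at most $\beta\le\mathbb Eg/(2\pi)$. Then*
$$\mathcal E(g)\ge\frac{\ln(1/\pi)}{400}\,\mathbb Eg^2\ge\frac{\ln(1/\pi)}{400}\,\frac{(\mathbb Eg)^2}{\pi}.$$

*Proof.* The second inequality is Cauchy–Schwarz. It also gives $\operatorname{Var}g\ge\mathbb Eg^2/2$, so $\mathcal E(g)\ge\mathbb Eg^2$. We may therefore assume $\Lambda=\ln(1/\pi)\ge2$.

Let $f=(g-\beta)_+$. Then $\|f\|_2\ge\|g\|_2-\beta\sqrt\pi\ge\|g\|_2/2$. Define two martingales
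$$a_j=\mathbb E[f^2\mid z_1,\dots,z_j],\qquad b_j=\mathbb E[g^2\mid z_1,\dots,z_j].$$
We have $b_0\le4a_0$. We also have $a_j\le b_{j-1}$, because $f(S)\le g(S^j)$.

Let $E$ be the event that $b_j>16a_j$ for some $j\le n$. Let $\tau$ be the first such $j$, with $\tau=n$ outside $E$. We estimate $H=\mathbb E[a_\tau\ln(a_\tau/a_0)]$ in two ways.

By optional stopping, $\mathbb E[a_\tau;E]\le b_0/16\le a_0/4$. Outside $E$ we have $a_\tau=f^2$. Hence the event $E^c\cap\{g>0\}$, whose probability is at most $\pi$, carries a fraction $q\ge3/4$ of $\mathbb Ea_\tau=a_0$. Jensen's inequality on this event and on its complement gives
$$H\ge a_0\Big(q\ln\frac q\pi+(1-q)\ln(1-q)\Big)\ge a_0\Big(\frac{3\Lambda}4-\ln2\Big)\ge\frac{a_0\Lambda}4.$$

For the other direction, let $r_j=a_j/a_{j-1}$, omitting steps with $a_{j-1}=0$. If $j\le\tau$, then $r_j\le b_{j-1}/a_{j-1}\le16$. For $0\le r\le16$,
$$r\ln r-r+1\le(r-1)^2\le25(\sqrt r-1)^2.$$
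The martingale property now gives
$$H=\sum_j\mathbb E\big[\mathbf 1_{j\le\tau}\,a_{j-1}(r_j\ln r_j-r_j+1)\big]\le25\sum_j\mathbb E\big(\sqrt{a_j}-\sqrt{a_{j-1}}\big)^2 .$$
Given $z_1,\dots,z_j$, the numbers $\sqrt{a_j}$ and $\sqrt{a_{j-1}}$ are the conditional $L_2$ norms of $f(S)$ and $f(S^j)$. By the triangle inequality, the last sum is at most $\mathcal E(f)\le\mathcal E(g)$. Thus $\mathcal E(g)\ge a_0\Lambda/100\ge b_0\Lambda/400$. ∎

*Proof of Theorem 2.* Let $\rho=2\varepsilon$. Each distribution below produces the null example $(0,+1)$ with probability $1-\rho$, and an informative example otherwise. Let $\xi_i$ be the mean of $yx_i$ over informative examples.

Suppose that some coordinate equals the label on all informative examples. Then $L^*=1-\rho$, and the expected excess risk is at least $\rho(1-\mathbb E\,\xi^\top\mathbf w)$. Accuracy gives the first inequality below. For proper learners, the second follows by Cauchy–Schwarz and Jensen:
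$$\mathbb E\,\xi^\top\mathbf w\ge\frac12,\qquad \sum_i\xi_i^2\,\mathbb Ep_i\ge\gamma. \tag{5}$$

*Proof of (3).* This is a shattering argument, as in Dwork and Feldman (2018). Let $s=\lfloor\log_2m\rfloor\ge2/\gamma$. Choose $x^1,\dots,x^s\in\{\pm1\}^m$ whose coordinates realize all $2^s$ sign patterns. For $\mathbf y\in\{\pm1\}^s$, let the informative example be $(x^a,y_a)$ with $a$ uniform. Then (5) applies.

Flipping $y_a$ changes $\rho n/s$ examples on average. Now take $\mathbf y$ uniform. Stability in prediction gives $\mathbb E[y_ah(x^a)]\le\beta\rho n/(2s)$. Averaging over $a$ and using (5), we get $\beta\ge s/(\rho n)$.

Stability in weights gives the same upper bound on $\mathbb E[y_ay_b\sum_ip_ix_i^ax_i^b]$ for $a\ne b$. Averaging over all $a,b$ yields $\gamma\le1/s+\beta\rho n/(2s)$, so $\beta\ge\gamma s/(\rho n)$.

*Proof of (4).* If $\beta>\gamma/(32k)$, multiply this inequality by (3) and take square roots. So assume $\beta\le\gamma/(32k)$.

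Let $\mathbf g$ be the positive part of $\mathbf w$ in the case of prediction stability, and let $\mathbf g=\mathbf p$ in the case of weight stability. In both cases $\mathbf g$ is $k$-sparse, and it changes by at most $\beta$ in $\ell_1$ between neighbors.

For $\xi\in[0,1]^m$, let an informative example have a uniform label and independent variables $yx_i\sim\mathrm{Bernoulli}(\xi_i)$. The mean $\bar g(\xi)$ of $\mathbf g$ over the sample and the seed is continuous in $\xi$. By (5), it satisfies the hypothesis of Lemma 1. Fix the point $\xi$ given by that lemma.

Write $g_{\omega i}$ for the $i$-th output under seed $\omega$, and $\pi_{\omega i}=\Pr(g_{\omega i}>0)$. Sparsity gives $\sum_{\omega,i}\pi_{\omega i}\le kN$. Hence at least $m/2$ indices $i$ satisfy
$$\sum_\omega\pi_{\omega i}\le\pi:=2kN/m\le1/2 .$$
Over the pairs $(\omega,i)$ with these indices, the numbers $\mathbb Eg_{\omega i}$ sum to at least $N\gamma/8$. Discard the pairs with $\mathbb Eg_{\omega i}\le\gamma\pi_{\omega i}/(16k)$. This removes at most $N\gamma/16$ from the sum. Lemma 2 applies to every remaining pair and gives
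$$\mathcal E(g_{\omega i})\ge\frac{\ln(1/\pi)}{400}\cdot\frac{\gamma}{16k}\,\mathbb Eg_{\omega i}.$$
Resampling an example changes it with probability at most $2\rho$. Therefore
$$2\rho n\beta^2\ge\frac1N\sum_{\omega,i}\mathcal E(g_{\omega i})\ge\frac{\gamma^2\ln(1/\pi)}{400\cdot256\,k}.$$
Since $\ln(1/\pi)\ge\frac12\ln(m/(kN))$, this proves (4). ∎

Lemma 1 has two further consequences. The first shows that, for fixed $m$, the rate $1/n$ requires a deterministic learner to keep every kernel on some samples. The second shows that a deterministic sparse solver of the training problem does not become stable as $n$ grows.

**Corollary 3.** *Consider a deterministic $\beta$-stable learner for the coordinate kernels.*

*(a) If it is $\varepsilon$-accurate and $(m-1)$-sparse, then $\beta\ge\gamma/(m\sqrt{8n\ln m})$.*

*(b) Suppose that it is $k$-sparse with $k\le m/4$, and that on every sample its training loss is within $1/2$ of the minimum over the MKL ball. Then $\beta\ge\gamma/(16k)$.*

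*Proof.* (a) At the point $\xi$ chosen above, some $i$ has $\Pr(g_i=0)\ge1/m$, while $\mathbb Eg_i\ge\gamma/(4m)$. Apply McDiarmid's inequality to $g_i$.

(b) Fix the labels, and set all but the first $4k$ features to zero. For $\xi\in[0,1]^{4k}$, round each $n\xi_i$ independently and without bias to an adjacent integer $n_i$. Let feature $i$ equal the label on the first $n_i$ examples and zero on the others.

If some $\xi_i=1$, the training guarantee gives $\sum_i(n_i/n)w_i\ge1/2$. As in (5), it follows that $\sum_{i:\xi_i>0}g_i\ge\gamma$. Lemma 1 thus yields a $\xi$ with $\mathbb Eg_i\ge\gamma/(16k)$ for all $i\le4k$. At least $2k$ of these indices have $\Pr(g_i>0)\le1/2$, and hence $\operatorname{Var}g_i\ge(\mathbb Eg_i)^2$.

Each of the $4k$ roundings affects one example. The Efron–Stein inequality therefore gives $2k\beta^2\ge2k\,(\gamma/(16k))^2$. ∎

### An Optimally Stable Sparse Learner

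We return to arbitrary bounded kernels. Write $\ln_+t=\max\{0,\ln t\}$.

**Theorem 4.** *There is a constant $c=c(R)$ with the following property. If $k\ge c\,\varepsilon^{-2}$ and $n\ge c\,\varepsilon^{-4}\ln m$, then for every $N\ge1$ there is a proper, $k$-sparse, $\varepsilon$-accurate learner with $N$ seeds that is $\beta$-stable in both senses, where*
$$\beta\lesssim\sqrt{\frac{\ln_+\big(cm/(kN\varepsilon^3)\big)}{\varepsilon kn}}+\frac{\ln m}{\varepsilon^4n}.$$

It suffices to take $\varepsilon\le1/10$ and prove excess risk $O(\varepsilon)$, since we can then rescale $\varepsilon$.

We begin with dense weights whose *logarithms* are stable. For this we apply entropy smoothing to tuples of kernels. The resulting distribution is an exponential mechanism (McSherry and Talwar 2007), and its accuracy follows from Maurey's sampling argument (Pisier 1981).

**Lemma 3.** *Let $n\ge\varepsilon^{-4}\ln m$ and $\delta=\ln m/(\varepsilon^3n)$. There is a deterministic map from samples to $\mathbf p\in\mathcal P$ and $u_i\in\mathcal H_i$ such that:*

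1. *$p_i\ge\varepsilon/m$ and $\|u_i\|\le R$;*
2. *on neighbors, $|\ln p_i-\ln p_i'|$ and $\|u_i-u_i'\|$ are $O(\delta)$ for all $i$;*
3. *the predictor $\bar h=(p_iu_i)_i$ has $\mathbb EL(\bar h)\le L^*+O(\varepsilon)$.*

*Proof.* Let $s=\lceil\varepsilon^{-2}\rceil$. For each tuple $I=(i_1,\dots,i_s)$ of kernel indices, define
$$V_I=\min_{v_l\in\mathcal H_{i_l},\ \|v_l\|\le R}\ L_S\Big(\frac1s\sum_lv_l\Big)+\frac\varepsilon s\sum_l\|v_l\|^2,$$
and let $(v_l^I)$ be the minimizer. Put $q_I\propto\exp(-V_I/\lambda)$ with $\lambda=\varepsilon/(s\ln m)$.

Consider the following random pair $(i,v)$. With probability $\varepsilon$, the index $i$ is uniform and $v=0$. Otherwise, draw $I\sim q$ and a uniform $l$, and take $(i_l,v_l^I)$. Let $p_i$ be the probability of $i$, and let $u_i=\mathbb E[v\mid i]$. Property 1 is immediate.

Replacing an example changes $V_I$ by at most $(1+R)/n$, so it changes each $\ln q_I$ by $O(\delta)$. The objective is $2\varepsilon$-strongly convex for the norm $(s^{-1}\sum_l\|v_l\|^2)^{1/2}$, and each loss is $1$-Lipschitz for this norm. Hence each $v_l^I$ moves by at most $\sqrt s/(\varepsilon n)=O(\delta)$. Property 2 follows.

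Let $h^*$ be in the MKL ball. Draw $s$ indices independently with probabilities proportional to $\|h_i^*\|$, and rescale the chosen components to norm $\sum_i\|h^*_i\|$. At every point, their average has mean $h^*(x)$ and variance at most $R^2/s$. Thus $\min_IV_I\le L_S(h^*)+O(\varepsilon)$. Also,
$$\sum_Iq_IV_I\le\min_IV_I+\lambda\ln m^s=\min_IV_I+\varepsilon.$$
Convexity gives $L_S(\bar h)\le L_S(h^*)+O(\varepsilon)$. Property 3 follows from (1), because $\delta\le\varepsilon$. ∎

Rounding uses a selector that fades out near ties. For a vector $\mathbf v$ and $a>0$, let
$$\operatorname{sel}_a(\mathbf v)_i=\Big[\frac{v_i-\max_{j\ne i}v_j}{a}\Big]_0^1 .$$
This vector has at most one nonzero entry, and
$$\|\operatorname{sel}_a(\mathbf v)-\operatorname{sel}_a(\mathbf v')\|_1\le4\|\mathbf v-\mathbf v'\|_\infty/a. \tag{6}$$
The next lemma gives a fixed table of perturbations that works for all weight vectors at once.

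**Lemma 4.** *There is an absolute constant $c_1$ with the following property. If $M\ge\varepsilon^{-2}$ and $NM\ge c_1m\varepsilon^{-3}$, then there are vectors $\eta^{\omega,t}\in\mathbb R^m$, for $\omega\le N$ and $t\le M$, such that*
$$\frac1N\sum_\omega\Big|\frac1M\sum_t\big\langle\operatorname{sel}_\varepsilon(\ln\mathbf p+\eta^{\omega,t})-\mathbf p,\ \mathbf v\big\rangle\Big|=O(\varepsilon) \tag{7}$$
*for all $\mathbf v\in[-1,1]^m$ and all $\mathbf p\in\mathcal P$ with $\min_ip_i\ge\varepsilon/m$.*

*Proof.* Take all entries to be independent standard Gumbel variables, and first fix $\mathbf p$ and $\mathbf v$. Coordinate $i$ of $\ln\mathbf p+\eta$ is the largest with probability $p_i$. It leads by at least $\varepsilon$ with probability
$$\frac{p_ie^{-\varepsilon}}{p_ie^{-\varepsilon}+1-p_i}\ge e^{-\varepsilon}p_i.$$
So the left side of (7) has mean at most $\varepsilon+M^{-1/2}\le2\varepsilon$. By McDiarmid's inequality, it exceeds $3\varepsilon$ with probability at most $\exp(-NM\varepsilon^2/2)$.

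Classify $\mathbf p$ by the nonnegative integers $\lfloor\varepsilon^{-2}\ln(mp_i/\varepsilon)\rfloor$. By Jensen's inequality their sum is at most $m\varepsilon^{-2}\ln(1/\varepsilon)$, so there are $\exp(O(m\ln(1/\varepsilon)))$ classes. A union bound covers one representative of each class and all $\mathbf v\in\{\pm1\}^m$. By (6), the left side of (7) varies by $O(\varepsilon)$ within a class. It is convex in $\mathbf v$, which covers the rest of the cube. ∎

We need random indices into this table that depend stably on the data. We obtain them by decoding a random string to the nearest word of a linear code.

**Lemma 5.** *There is an absolute constant $c_2$ with the following property. Let $D$ be a power of two and let $n_0\ge\max\{1,c_2\varepsilon^{-1}\ln D\}$. There is a map $\psi:\{-1,0,1\}^{n_0}\to[0,1]^D$ such that:*

1. *$\psi(\zeta)$ has at most one nonzero entry;*
2. *one coordinate of $\zeta$ changes $\psi(\zeta)$ by $O\big(\sqrt{\ln D/(\varepsilon n_0)}\big)$ in $\ell_1$;*
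3. *if the $\zeta_j$ are i.i.d. and symmetric with $\Pr(\zeta_j\ne0)=\rho\ge\varepsilon$, then the numbers $\mathbb E\psi_\sigma(\zeta)$, $\sigma\le D$, are equal and sum to at least $1/2$.*

*Proof.* For $D=1$, take $\psi=1$. Otherwise, the Gilbert–Varshamov bound for linear codes gives a subgroup of $\{\pm1\}^{n_0}$ with $D$ elements, any two of which differ in at least $n_0/4$ places. Index $\psi$ by its elements $\sigma$, and put
$$\psi(\zeta)=\operatorname{sel}_a\big((\langle\sigma,\zeta\rangle)_\sigma\big),\qquad a=\frac1{36^2}\sqrt{\frac{\varepsilon n_0}{\ln D}}\ge1.$$
Properties 1 and 2 follow from the definition and (6). Multiplying $\zeta$ by a codeword preserves its law, so the means $\mathbb E\psi_\sigma$ are equal. It remains to show that the gap between the two largest scores is below $a$ with probability at most $1/2$.

Let $F(\zeta)=\max_\sigma\langle\sigma,\zeta\rangle$. Since $\mathbb Ee^{t\zeta_j}\le e^{\rho t^2}$ for $|t|\le1$, we have $\mathbb EF\le2\sqrt{\rho n_0\ln D}$. Obtain $\zeta'$ by resampling each coordinate of $\zeta$ independently with probability $\theta=(18a)^2/(\rho n_0)\le1$.

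Condition on $\zeta$. Let $\sigma$ and $\sigma'$ be its best and second best codewords, and put $W=\langle\sigma'-\sigma,\zeta'\rangle$. Then
$$F(\zeta')\ge\langle\sigma,\zeta'\rangle+W_+ .$$
The variable $W$ is a sum of independent terms bounded by $2$, and its variance is $v\ge\theta\rho n_0=(18a)^2$. Its fourth central moment is at most $3v^2+16v\le19v^2$. Hölder's inequality therefore gives
$$\mathbb E(W-\mathbb EW)_+=\tfrac12\mathbb E|W-\mathbb EW|\ge\tfrac12\sqrt{v/19}\ge2a .$$
If the gap is below $a$, then $\mathbb EW\ge-a$, and so $\mathbb EW_+\ge a$.

The strings $\zeta$ and $\zeta'$ have the same law. Averaging over $\zeta$ thus yields $\mathbb EF\ge(1-\theta)\mathbb EF+a\Pr(\text{gap}<a)$. Hence $\Pr(\text{gap}<a)\le\theta\,\mathbb EF/a\le1/2$. ∎

We can now describe the learner. For a sufficiently large absolute constant $c_3$, let
$$k_1=\min\Big\{k-2,\ \Big\lfloor\frac{\varepsilon n}{c_3\ln(m/\varepsilon)}\Big\rfloor\Big\},\qquad n_0=\Big\lfloor\frac n{4k_1}\Big\rfloor .$$
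Let $D\ge1$ be the least power of two with $Nk_1D\ge c_1m\varepsilon^{-3}$. Under the hypotheses of Theorem 4, we have $k_1\ge\varepsilon^{-2}$, and Lemma 5 applies. Fix a table from Lemma 4 with $M=k_1D$, indexed as $\eta^{\omega,t,\sigma}$ with $t\le k_1$ and $\sigma\le D$.

Step 2 below is the comparison trick of von Neumann (1951). It produces too little randomness when the distribution is close to a point mass, and Step 4 handles that case.

**Algorithm 1** Stable sparse MKL

1. Apply Lemma 3 to the first $\lfloor n/2\rfloor$ examples, obtaining $\mathbf p$ and $(u_i)$.
2. From the other examples, form $k_1$ disjoint blocks of $n_0$ pairs each. In block $t$, let $\zeta^t_j\in\{-1,0,1\}$ be the result of comparing the two examples of pair $j$ lexicographically.
3. Compute
$$\mathbf r=\frac{\sum_{t,\sigma}\psi_\sigma(\zeta^t)\operatorname{sel}_\varepsilon(\ln\mathbf p+\eta^{\omega,t,\sigma})}{\max\{k_1/4,\ \sum_{t,\sigma}\psi_\sigma(\zeta^t)\}},\qquad h^1=(r_iu_i)_i .$$
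4. Let $z^*=(x^*,y^*)$ be a most frequent example in $S$, and let $\nu$ be its relative frequency. Put $\kappa=[(\nu-1+3\varepsilon)/\varepsilon]_0^1$. Let $i^*$ be the first index maximizing $K_i(x^*,x^*)$, and put $h^0=Ry^*K_{i^*}(x^*,\cdot)/\sqrt{K_{i^*}(x^*,x^*)}$, or $h^0=0$ if the denominator vanishes.
5. Return the predictor $h=(1-\kappa)h^1+\kappa h^0$ and the weights
$$\hat{\mathbf p}=(1-\kappa)\big(\mathbf r+(1-\|\mathbf r\|_1)\mathbf e_1\big)+\kappa\,\mathbf e_{i^*},$$
where $\mathbf e_i$ is the $i$-th unit vector.

*Proof of Theorem 4.* Each block contributes at most one kernel, and $\|\mathbf r\|_1\le1$. So $\hat{\mathbf p}$ lies in $\mathcal P$ and has at most $k_1+2\le k$ nonzero entries. Since $\|h_i\|\le R\hat p_i$, the learner is proper.

*Stability.* Consider a replacement in the first half of the sample. By Lemma 3 and (6), it changes $\mathbf r$ by $O(\delta/\varepsilon)=O(\ln m/(\varepsilon^4n))$ in $\ell_1$, and it changes each $u_i$ by $O(\delta)$.

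A replacement in the second half changes at most one coordinate of one $\zeta^t$. The denominator in Step 3 is at least $k_1/4$, so $\mathbf r$ changes by
$$O\Big(\frac1{k_1}\sqrt{\frac{\ln D}{\varepsilon n_0}}\Big)=O\Big(\sqrt{\frac{\ln D}{\varepsilon k_1n}}\Big).$$
If $k_1=k-2$, this is bounded by the first term of the theorem. Otherwise it is $O(\ln(m/\varepsilon)/(\varepsilon n))$, which the second term absorbs.

Any replacement changes $\kappa$ by at most $1/(\varepsilon n)$. If $\kappa>0$ on either neighbor, then $z^*$ is a strict majority in both, so $h^0$ and $i^*$ agree. Together, these estimates bound both $\|\hat{\mathbf p}-\hat{\mathbf p}'\|_1$ and $\sum_i\|h_i-h_i'\|$ as claimed.

*Accuracy.* Suppose first that no example has probability above $1-\varepsilon$. The $\zeta_j^t$ are then i.i.d., symmetric, and nonzero with probability at least $\varepsilon$.

Condition on the first half of the sample, on $\omega$, and on a test point $x$. Put $v_i=u_i(x)/R$, and let $\mu_\omega\in[-1,1]$ be the average of $\langle\operatorname{sel}_\varepsilon(\ln\mathbf p+\eta^{\omega,t,\sigma}),\mathbf v\rangle$ over $t$ and $\sigma$. Dividing the numerator and denominator in Step 3 by $k_1$, we can write
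$$\langle\mathbf r,\mathbf v\rangle=X/\max\{1/4,Y\}.$$
Each of $X$ and $Y$ is an average of $k_1$ independent terms bounded by $1$. By Lemma 5, $\mathbb EY\ge1/2$ and $\mathbb EX=\mu_\omega\mathbb EY$. Hence
$$\mathbb E|\langle\mathbf r,\mathbf v\rangle-\mu_\omega|\le4\,\mathbb E|X-\mathbb EX|+4\,\mathbb E|Y-\mathbb EY|\le8/\sqrt{k_1}\le8\varepsilon .$$
With (7), this gives $\mathbb E|h^1(x)-\bar h(x)|=O(\varepsilon)$. Lemma 3 then shows that
$$\mathbb E[L(h^1)-L^*]=O(\varepsilon). \tag{8}$$

Now let the distribution be arbitrary. The squared differences between the empirical frequency and the probability of each example have expected sum at most $1/n$. So, except with probability $1/(n\varepsilon^2)\le\varepsilon$, all these differences are at most $\varepsilon$. Losses are at most $1+R$, so the exceptional event costs $O(\varepsilon)$. Outside it, two facts hold.

- If $\kappa>0$, then $z^*$ has probability at least $1-4\varepsilon$. Since $h^0$ minimizes the loss at $z^*$ over the MKL ball, $L(h^0)-L^*=O(\varepsilon)$.
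- If some example has probability above $1-\varepsilon$, then $\kappa=1$.

By convexity,
$$L(h)-L^*\le(1-\kappa)\big(L(h^1)-L^*\big)+\kappa\big(L(h^0)-L^*\big).$$
Both differences on the right are nonnegative, because $h^0$ and $h^1$ lie in the MKL ball. The first fact bounds the second term. The first term is bounded by (8) when no example has probability above $1-\varepsilon$, and by the second fact otherwise. ∎

Let $\beta^*$ be the infimum of those $\beta$ for which every family of $m$ bounded kernels admits a proper, $k$-sparse, $\varepsilon$-accurate and $\beta$-stable learner with $N$ seeds. Either notion of stability may be used. Theorems 2 and 4 together give our main result.

**Corollary 5.** *Fix $R\ge1$ and $0<\varepsilon\le1/2$. There is a constant $c=c(R,\varepsilon)$ such that, whenever $k,m\ge c$ and $n\ge c\ln m$,*
$$\beta^*=\begin{cases}\Theta\left(\sqrt{\dfrac{\ln(m/(kN))}{kn}}+\dfrac{\ln m}n\right)&\text{if }kN\le m/4,\\[3mm] \Theta\left(\dfrac{\ln m}n\right)&\text{if }kN\ge cm.\end{cases}$$
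*The implied constants depend only on $R$ and $\varepsilon$.*

For large samples, the dependence on the accuracy is determined as well. Suppose that the hypotheses of Theorems 2 and 4 hold, that $kN\le\varepsilon m$, and that $n\ge k\varepsilon^{-7}\ln^2m$. Then the two theorems give
$$\beta^*=\Theta\left(\sqrt{\frac{\ln(m/(kN))}{\varepsilon kn}}\right),$$
with constants depending only on $R$.

## Conclusion

We have determined, up to constants at fixed accuracy and norm bound, how stable multiple kernel learning can be when it keeps $k$ of $m$ kernels, for $k$ between a constant and $m/4$. Entropy smoothing attains the best stability of any accurate learner. For large samples, a deterministic learner cannot match it without also giving up sparsity. Sparse learners can nevertheless be uniformly stable, and a short random seed restores the dense rate.

Three questions remain open. Algorithm 1 enumerates $m^{O(1/\varepsilon^2)}$ tuples and uses a table obtained by a probabilistic argument, so a practical method with the same guarantee is still needed. It also uses the order of the examples, and we do not know whether a deterministic order-invariant learner can attain the same rate. Finally, the optimal dependence on $\varepsilon$ for moderate sample sizes is not settled.

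## References

Bach, F. R.; Lanckriet, G. R. G.; and Jordan, M. I. 2004. Multiple kernel learning, conic duality, and the SMO algorithm. In *Proc. ICML*.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *J. Mach. Learn. Res.* 2:499–526.

Canonne, C. L.; Su, F. E.; and Vadhan, S. P. 2025. The randomness complexity of differential privacy. In *Proc. ITCS*.

Chase, Z.; Moran, S.; and Yehudayoff, A. 2023. Stability and replicability in learning. In *Proc. FOCS*.

Cortes, C.; Mohri, M.; and Rostamizadeh, A. 2009. L2 regularization for learning kernels. In *Proc. UAI*. arXiv:1205.2653.

Dixon, P.; Pavan, A.; Vander Woude, J.; and Vinodchandran, N. V. 2023. List and certificate complexities in replicable learning. In *Advances in Neural Information Processing Systems 36*.

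Dwork, C., and Feldman, V. 2018. Privacy-preserving prediction. In *Proc. COLT*.

Hopkins, M., and Moran, S. 2025. The role of randomness in stability. In *Proc. ICML*.

Kakade, S. M.; Shalev-Shwartz, S.; and Tewari, A. 2012. Regularization techniques for learning with matrices. *J. Mach. Learn. Res.* 13:1865–1890.

Kloft, M.; Brefeld, U.; Sonnenburg, S.; Laskov, P.; Müller, K.-R.; and Zien, A. 2009. Efficient and accurate lp-norm multiple kernel learning. In *Advances in Neural Information Processing Systems 22*.

Lanckriet, G. R. G.; Cristianini, N.; Bartlett, P.; El Ghaoui, L.; and Jordan, M. I. 2004. Learning the kernel matrix with semidefinite programming. *J. Mach. Learn. Res.* 5:27–72.

McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. In *Proc. FOCS*.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

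Samorodnitsky, A. 2008. A modified logarithmic Sobolev inequality for the Hamming cube and some applications. arXiv:0807.1679.

Soloff, J. A.; Barber, R. F.; and Willett, R. 2024. Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Thakurta, A. G., and Smith, A.. 2013. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *Proc. COLT*.

von Neumann, J. 1951. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12:36–38.

Xu, H.; Caramanis, C.; and Mannor, S. 2012. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Trans. Pattern Anal. Mach. Intell.* 34(1):187–193.

Xu, Z.; Jin, R.; Zhu, S.; Lyu, M. R.; and King, I. 2010. Smooth optimization for effective multiple kernel learning. In *Proc. AAAI*.
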